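\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bbm,enumitem,cite,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\vx}{\vec{x}}
\newcommand{\va}{\vec{a}}
\newcommand{\vr}{\vec{r}}
\newcommand{\vR}{\vec{R}}
\newcommand{\vY}{\vec{Y}}
\newcommand{\vP}{\vec{P}}
\newcommand{\vPpr}{\vec{P}_{\mathrm{pr}}}
\newcommand{\vpi}{\vec{\pi}}
\newcommand{\vf}{\vec{f}}
\newcommand{\vft}{\tilde{\vec{f}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cXbar}{\bar{\mathcal{X}}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ebar}{\bar{\mathcal{E}}}
\newcommand{\Ebd}{\mathcal{E}_{\mathrm{boundary}}}
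\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Multi-Agent Fact Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of agents labels a stream of true and false statements, and agent $i$ errs with an unknown probability $\pi_i\in(0,1)$. Verma, Mohajer, and Touri proved that an online estimator of these probabilities, reset whenever it leaves a truncation set, converges almost surely to the equilibria of its mean field. We give a short, self-contained proof of their theorem. It uses a bounded smooth function that increases on average along the updates, up to a summable error, and that gains a fixed amount at every reset after the first few. A single telescoping sum then controls both the number of resets and the size of the mean field. We also show that the estimator converges without resets when the step-sizes are at most one.
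\end{abstract}

\section{Introduction}

A platform that screens news for misinformation can collect verdicts from several fact checkers, but it rarely learns which verdicts were right. To weigh the checkers properly, it has to infer their error rates from the verdicts alone. Verma, Mohajer, and Touri~\cite{vmt} proposed an online estimator for this task. Their main result \cite[Theorem~2]{vmt} is that the estimator converges almost surely to a set of equilibria.

The difficulty lies at the boundary of the parameter space. The update is undefined when two agents are both believed to be infallible, and near such points the natural Lyapunov function, a Kullback--Leibler (KL) divergence $V$, is unbounded. At other boundary points $V$ stays finite, so its sublevel sets in the open cube need not be compact. The proof in~\cite{vmt} therefore rebuilds the stability and convergence theory of~\cite{amp} on a domain that is not open. It uses nine lemmas, three auxiliary theorems, and Sard's theorem. The present paper makes the following contributions.
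\begin{enumerate}[wide, labelindent=0pt, label=\roman*.]
\item \textit{A Bounded Lyapunov Function}: We replace $V$ by a multiple of $e^{-\kappa V}$. For large $\kappa$ this function is twice continuously differentiable on the closed cube, and it vanishes exactly where the update is undefined. Thus one Taylor estimate holds on the whole domain.
\item \textit{Convergence Analysis}: Summing that estimate gives stability and convergence together. The proof needs no martingale convergence theorem, stopping times, auxiliary trajectories, or Sard's theorem. It also shows that the number of resets has finite mean.
\item \textit{Removal of Resets}: A separate short argument shows that the plain recursion has the same convergence property.
\end{enumerate}

\textbf{Organization of the Paper}: Sections~\ref{sec:problem} and~\ref{sec:estimator} recall the model and the estimator of~\cite{vmt}. Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the main theorem from four elementary lemmas, which are verified in Appendices~\ref{app:lyap}--\ref{app:det}. Appendix~\ref{app:plain} treats the plain recursion and is not needed for the main theorem.

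\textbf{Related Work}: The model is the one-coin case of the model of Dawid and Skene~\cite{ds}. The update is an instance of Titterington's recursion~\cite{titterington} and of the online Expectation-Maximization algorithm of Capp\'e and Moulines~\cite{cm}, who also use the KL divergence as a Lyapunov function. Their convergence result \cite[Theorem~5]{cm} assumes that the iterates stay away from the boundary and that the critical values are nowhere dense. A projected online Dawid--Skene scheme on an open parameter set is studied in~\cite{zxy}. Stabilization by expanding truncations is developed in~\cite{chen,amp}.

The closest work in method is that of Andrieu and Vihola~\cite{av}. They prove stability by exit-time arguments, given a Lyapunov function that has a bounded Hessian and is not increased by the projections. Following \cite[p.~239]{bmp}, they point out that a concave transformation can often provide the Hessian bound \cite[Remark~2.2]{av}. Our function is a transformation of this kind, up to sign. What shortens the proof here is that the function is bounded and each late reset improves it by a fixed amount, so the resets can be counted directly.

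The remaining ingredients are known, and we prove them in full. The gradient identity in Lemma~\ref{lem:score} and the boundary computation in Lemma~\ref{lem:boundary} appear in~\cite{vmt}. Summing a one-step inequality with summable errors is the method of Robbins and Siegmund~\cite{rs}. Lemma~\ref{lem:det} rests on a standard fact about sequences from the analysis of gradient methods~\cite{ais,bt}.

\subsection{Notation}
We mostly keep the notation of~\cite{vmt}. Fix $n\ge2$, and let $[n]:=\{1,\dots,n\}$ and $\cX:=(0,1)^n$. Vectors are bold, and $\bar a:=1-a$ for a scalar $a$. We write $\partial_i$ for $\partial/\partial x_i$, $\norm{\cdot}$ for the Euclidean norm, and $d(\vx,A)$ for the distance from $\vx$ to a set $A$.

\section{Problem Formulation}\label{sec:problem}
The hidden labels $S(1),S(2),\dots$ are independent and uniform on $\{\pm1\}$. Agent $i\in[n]$ reports $R_i(t)=-S(t)$ with probability $\pi_i$ and $R_i(t)=S(t)$ otherwise. The errors are independent of each other and of the labels. The task is to estimate the unreliability vector $\vpi\in\cX$ from the outputs $\vR(t)\in\{\pm1\}^n$.

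\textbf{Output distribution:} For $s\in\{\pm1\}$ and $\vr\in\{\pm1\}^n$, define the following polynomials in $\vx\in\R^n$:
\begin{align}\label{eq:pg}
p_{\vx}(s,\vr):=\frac12\prod_{i:\,r_i\ne s}x_i\prod_{i:\,r_i=s}\bar x_i,
\qquad
g_{\vx}(\vr):=p_{\vx}(+1,\vr)+p_{\vx}(-1,\vr).
\end{align}
For $\vx\in[0,1]^n$, $g_{\vx}$ is the output distribution of agents with unreliability vector $\vx$. In particular, the vectors $\vR(t)$ are i.i.d.\ with law $g_{\vpi}$, and $g_{\vpi}(\vr)>0$ for every $\vr$. We write $\vR$ for a generic vector with this law.

\section{Estimator}\label{sec:estimator}
For $\vx\in\cX$, let $L(\vr,\vx):=\prod_{i}(x_i/\bar x_i)^{r_i}$ be the likelihood ratio of the two labels, and set
\begin{align}\label{eq:ft}
m(\vr,\vx):=\frac{L(\vr,\vx)-1}{L(\vr,\vx)+1},
\qquad
\tilde f_i(\vr,\vx):=\frac{1+m(\vr,\vx)\,r_i}{2}-x_i .
\end{align}
The plain estimator starts from $\vP(0)\in\cX$ and follows
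\begin{align}\label{eq:plain}
\vP(t+1)=\vP(t)+\eta_t\,\vft(\vR(t+1),\vP(t)).
\end{align}
Its mean field is $\vf(\vx):=\E[\vft(\vR,\vx)]$.

\subsection{Extension to Singly-extreme Vectors}
A vector in $[0,1]^n$ is \emph{singly-extreme} if exactly one of its coordinates lies in $\{0,1\}$. Let $\cXbar$ consist of $\cX$ and all singly-extreme vectors. If $x_i$ is the extreme coordinate, set
\begin{align}\label{eq:mext}
m(\vr,\vx):=(2x_i-1)\,r_i .
\end{align}
This is the convention of~\cite{vmt}, and it extends $\vft$ and $\vf$ to $\cXbar$. Since $|m|\le1$, the point $\vx+\vft(\vr,\vx)$ lies in $[0,1]^n$. Hence, for $\vx\in\cXbar$ and $\eta\in[0,1]$,
\begin{align}\label{eq:cube}
\norm{\vft(\vr,\vx)}\le\sqrt n
\qquad\text{and}\qquad
\vx+\eta\,\vft(\vr,\vx)\in[0,1]^n .
\end{align}

\subsection{The Step Size}
\begin{assum}\label{as:step}
The sequence $\{\eta_t\}_{t\ge0}$ is positive and non-increasing, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
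\end{assum}

\subsection{The Truncation Sets}\label{sec:trunc}
The truncation sets are compact sets $\Kcal_0\subseteq\Kcal_1\subseteq\cdots\subseteq\cXbar$ that \emph{exhaust} $\cXbar$, meaning that every compact subset of $\cXbar$ lies in one of them. In the example of~\cite{vmt}, $\Kcal_t$ is the part of $[0,1]^n$ on which the second largest of the numbers $|x_j-\frac12|$ is at most a threshold that increases strictly to $\frac12$. These sets exhaust $\cXbar$, because that number is continuous in $\vx$ and less than $\frac12$ on $\cXbar$.

The definition in~\cite{vmt} expresses the covering requirement as $\bigcup_t\Kcal_t=\cXbar$. The proof of \cite[Lemma~7]{vmt} uses it in the form stated here, by placing each compact sublevel set of $V$ inside some $\Kcal_q$. Remark~\ref{rem:cover} shows that the theorem would be false if only the union were prescribed.

\subsection{Estimator with Resettings}
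Fix an initial point $\vPpr(0)\in\Kcal_0$ and a reset point $\vP_0\in\Kcal_0$, and let $\gamma(0)=0$. At time $t\ge 0$, form the candidate $\vY(t):=\vPpr(t)+\eta_t\,\vft(\vR(t+1),\vPpr(t))$ and set
\begin{align}\label{eq:reset}
\big(\vPpr(t+1),\gamma(t+1)\big):=
\begin{cases}
\big(\vY(t),\gamma(t)\big)&\text{if }\vY(t)\in\Kcal_{\gamma(t)},\\
\big(\vP_0,\gamma(t)+1\big)&\text{otherwise.}
\end{cases}
\end{align}
In the second case we say that a \emph{reset} occurs at time $t$. Thus $\gamma(t)\le t$ counts the resets before time $t$, and $\vPpr(t)\in\Kcal_{\gamma(t)}$. Let $\gamma(\infty):=\lim_t\gamma(t)$.

\section{Main Results}\label{sec:main}
Let $h(a,b):=ab+\bar a\bar b$. The limit set is $\Ebar:=\Ecal\cup\Ebd$, where $\Ecal:=\{\vx\in\cX\mid\vf(\vx)=\vec0\}$ and $\Ebd$ is the set of $2n$ singly-extreme points
\[
\Ebd:=\bigcup_{i=1}^n\big\{\vx \mid x_i\in\{0,1\},\ x_j=\bar x_i\,h(\pi_i,\bar\pi_j)+x_i\,h(\pi_i,\pi_j)\ \text{for all }j\ne i\big\}.
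\]
The first assertion below is \cite[Theorem~2]{vmt}.

\begin{thm}[Convergence with Resets]\label{thm:main}
Let $\vpi\in\cX$ and let Assumption~\ref{as:step} hold. Then the estimator~\eqref{eq:reset} satisfies $d(\vPpr(t),\Ebar)\to0$ almost surely. Moreover, $\E[\gamma(\infty)]<\infty$.
\end{thm}

When no step-size exceeds one, the plain recursion stays in $\cX$ and the resets can be dropped.

\begin{thm}[Convergence without Resets]\label{thm:plain}
Let $\vpi\in\cX$ and let Assumption~\ref{as:step} hold with $\eta_0\le1$. Then the estimator~\eqref{eq:plain} satisfies $d(\vP(t),\Ebar)\to0$ almost surely.
\end{thm}

Theorem~\ref{thm:plain} is proved in Appendix~\ref{app:plain}.

\section{Proof of Main Theorem}\label{sec:proof}
The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}[wide, labelindent=5pt, label=(\arabic*)]
\item Lemma~\ref{lem:score} writes the update as a scaled gradient. Lemma~\ref{lem:lyap} turns this into a one-step inequality for a bounded function $U$.
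\item Lemma~\ref{lem:boundary} identifies $\Ebar$ with the zero set of $\vf$. Lemma~\ref{lem:det} gives a deterministic criterion for convergence to this set.
\item Summing the one-step inequality shows that almost every trajectory meets the criterion.
\end{enumerate}

\subsection{Stochastic Approximation}
The update is a stochastic gradient step on the log-likelihood, scaled in each coordinate. The formula holds at singly-extreme vectors too, so they need no separate analysis.

\begin{lem}\label{lem:score}
A point $\vx\in[0,1]^n$ belongs to $\cXbar$ if and only if $g_{\vx}(\vr)>0$ for all $\vr$. For such $\vx$,
\begin{align}\label{eq:score}
\tilde f_i(\vr,\vx)=x_i\bar x_i\,\frac{\partial_i g_{\vx}(\vr)}{g_{\vx}(\vr)} .
\end{align}
\end{lem}
See Appendix~\ref{app:lyap} for the proof.

\subsection{Lyapunov Function}
Let $\kappa:=2/\min_{\vr}g_{\vpi}(\vr)$ and define, for $\vx\in\R^n$,
\begin{align}\label{eq:U}
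U(\vx):=\prod_{\vr\in\{\pm1\}^n}|g_{\vx}(\vr)|^{\kappa\,g_{\vpi}(\vr)} .
\end{align}
On $\cXbar$ this is a constant multiple of $e^{-\kappa V(\vx)}$, where $V(\vx)=D_{\mathrm{KL}}(g_{\vpi}\|g_{\vx})$. Each exponent in~\eqref{eq:U} is at least $2$, and $u\mapsto|u|^\alpha$ is $C^2$ on $\R$ for $\alpha\ge2$. Hence $U$ is $C^2$ on $\R^n$. On the cube $[0,1]^n$ we have $0\le U\le1$, and by Lemma~\ref{lem:score} the points of the cube where $U>0$ are exactly those of $\cXbar$. For $\vx\in\cXbar$, put
\[
W(\vx):=U(\vx)\norm{\vf(\vx)}^2 .
\]

\begin{lem}\label{lem:lyap}
There is a constant $C\ge 0$ such that, for all $\vx\in\cXbar$ and $\eta\in[0,1]$,
\[
\E\big[U\big(\vx+\eta\,\vft(\vR,\vx)\big)\big]\ge U(\vx)+\eta\,W(\vx)-C\eta^2 .
\]
\end{lem}
The proof, a Taylor expansion, is in Appendix~\ref{app:lyap}.

\subsection{Boundary Behavior}
The points of $\Ebd$ are the additional zeros that $\vf$ acquires when it is extended to $\cXbar$.

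\begin{lem}\label{lem:boundary}
$\Ebar=\{\vx\in\cXbar\mid\vf(\vx)=\vec0\}$.
\end{lem}
The computation is in Appendix~\ref{app:boundary}.

\subsection{Convergence of Estimator}
The following criterion is proved in Appendix~\ref{app:det}.

\begin{lem}\label{lem:det}
Let Assumption~\ref{as:step} hold, and let $\{\vx(t)\}$ be a sequence in a compact set $\Kcal\subseteq\cXbar$. Suppose that $\norm{\vx(t+1)-\vx(t)}\le\sqrt n\,\eta_t$ for all large $t$, and that $\sum_t\eta_tW(\vx(t))<\infty$. Then $d(\vx(t),\Ebar)\to0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c:=U(\vP_0)/2\in(0,\frac12]$. The set $\{\vx\in[0,1]^n\mid U(\vx)\ge c\}$ is a compact subset of $\cXbar$. Choose an integer $q$ so large that this set lies in $\Kcal_q$ and $\eta_t\le1$ for all $t\ge q$. By~\eqref{eq:cube}, $\vY(t)\in[0,1]^n$ for $t\ge q$.

For $t\ge q$, consider the gain from resetting,
\[
J_t:=U(\vPpr(t+1))-U(\vY(t)).
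\]
We always have $J_t\ge-1$, and $J_t=0$ if there is no reset at time $t$. Any reset after the first $q$ resets occurs at a time $t\ge\gamma(t)\ge q$. At such a time $\vY(t)\notin\Kcal_q$, so $U(\vY(t))<c$ and $J_t>2c-c=c$. Therefore, for $T>q$,
\begin{align}\label{eq:count}
\sum_{t=q}^{T-1}J_t\ \ge\ c\,(\gamma(T)-q)-q\ \ge\ c\,\gamma(T)-2q .
\end{align}
Since $\vR(t+1)$ is independent of $\vPpr(t)$, Lemma~\ref{lem:lyap} gives, for $t\ge q$,
\[
\E[U(\vPpr(t+1))]-\E[U(\vPpr(t))]\ \ge\ \E[J_t]+\eta_t\,\E[W(\vPpr(t))]-C\eta_t^2 .
\]
Sum over $q\le t<T$. The left side telescopes to at most $1$. Using~\eqref{eq:count} and letting $T\to\infty$, we obtain by monotone convergence
\begin{align}\label{eq:master}
\E\Big[c\,\gamma(\infty)+\sum_{t=q}^{\infty}\eta_tW(\vPpr(t))\Big]\ \le\ 1+2q+C\sum_{t=0}^\infty\eta_t^2\ <\ \infty .
\end{align}

Thus $\E[\gamma(\infty)]<\infty$, and almost surely both $\gamma(\infty)$ and $\sum_t\eta_tW(\vPpr(t))$ are finite. On this event the trajectory lies in the compact set $\Kcal_{\gamma(\infty)}$. After the last reset, its steps have length at most $\sqrt n\,\eta_t$ by~\eqref{eq:cube}. Lemma~\ref{lem:det} now gives $d(\vPpr(t),\Ebar)\to0$.
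\end{proof}

\begin{rem}\label{rem:cover}
Exhaustion in Section~\ref{sec:trunc} cannot be weakened to $\bigcup_t\Kcal_t=\cXbar$. Take a singly-extreme point $\va\notin\Ebd$. Then $d(\va,\Ebar)>0$, because $\vf$ is continuous on $\cXbar$ by~\eqref{eq:score} and $\vf(\va)\ne\vec0$ by Lemma~\ref{lem:boundary}. The sets
\[
\Kcal_t':=\{\va\}\cup\{\vx\in\Kcal_t\mid\norm{\vx-\va}\ge2\sqrt n\,\eta_t\}
\]
are compact and increasing, and their union is $\cXbar$. Run~\eqref{eq:reset} with these sets and $\vPpr(0)=\vP_0=\va$. A step from $\va$ has length at most $\sqrt n\,\eta_t\le\sqrt n\,\eta_{\gamma(t)}$, so the candidate either equals $\va$ or causes a reset. The estimator therefore stays at $\va$ forever.
\end{rem}

\section{Conclusion and future work}
Exponentiating the KL divergence gives a Lyapunov function that is bounded and $C^2$ on the closed cube. With it, the convergence theorem of~\cite{vmt} reduces to the single estimate~\eqref{eq:master}. The argument does not determine which points of $\Ebar$ can occur as limits. It also does not address \cite[Conjecture~3]{vmt}, which predicts that $\Ecal=\{\vpi,\vec1-\vpi,\frac12\vec1\}$ when $n\ge3$ and no $\pi_i$ equals $\frac12$.

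\appendix

\section{Proofs for the Update and the Lyapunov Function}\label{app:lyap}
\begin{proof}[Proof of Lemma~\ref{lem:score}]
Suppose $x_i,x_j\in\{0,1\}$ with $i\ne j$. Choose $r_i$ so that the $i$th factor of $p_{\vx}(+1,\vr)$ vanishes, and $r_j$ so that the $j$th factor of $p_{\vx}(-1,\vr)$ vanishes. Then $g_{\vx}(\vr)=0$.

If $\vx\in\cX$, both products are positive and $L(\vr,\vx)=p_{\vx}(-1,\vr)/p_{\vx}(+1,\vr)$. If $x_i$ is the only extreme coordinate, $p_{\vx}(s,\vr)$ is positive for $s=(1-2x_i)r_i$ and zero for the other sign. In both cases $g_{\vx}(\vr)>0$, and \eqref{eq:ft} or \eqref{eq:mext} gives
\[
m(\vr,\vx)=\frac{p_{\vx}(-1,\vr)-p_{\vx}(+1,\vr)}{g_{\vx}(\vr)},
\qquad\text{so}\qquad
\tilde f_i(\vr,\vx)=\frac{p_{\vx}(-r_i,\vr)}{g_{\vx}(\vr)}-x_i\quad\text{for all }i.
\]
The variable $x_i$ enters $p_{\vx}(s,\vr)$ through one factor, which is $x_i$ if $r_i\ne s$ and $\bar x_i$ otherwise. Hence
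\[
x_i\bar x_i\,\partial_ip_{\vx}(s,\vr)=(\ind{r_i\ne s}-x_i)\,p_{\vx}(s,\vr).
\]
Summing over $s$ and dividing by $g_{\vx}(\vr)$ proves~\eqref{eq:score}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Let $b_i:=\sum_{\vr}g_{\vpi}(\vr)\,\partial_ig_{\vx}(\vr)/g_{\vx}(\vr)$. Then $\partial_iU(\vx)=\kappa\,U(\vx)\,b_i$ by~\eqref{eq:U}, and $f_i(\vx)=x_i\bar x_ib_i$ by~\eqref{eq:score}. Since $\kappa\ge1$ and $0\le x_i\bar x_i\le1$,
\[
\inp{\nabla U(\vx)}{\vf(\vx)}=\kappa\,U(\vx)\sum_{i=1}^nx_i\bar x_ib_i^2\ \ge\ W(\vx).
\]
The Hessian of $U$ is bounded on the compact convex set $[0,1]^n$. By~\eqref{eq:cube} and Taylor's theorem, there is a constant $C$, independent of $\vx$, $\vr$, and $\eta$, such that
\[
U\big(\vx+\eta\,\vft(\vr,\vx)\big)\ge U(\vx)+\eta\inp{\nabla U(\vx)}{\vft(\vr,\vx)}-C\eta^2 .
\]
Averaging over $\vr$ with weights $g_{\vpi}(\vr)$ completes the proof.
\end{proof}

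\section{Proof of the Boundary Characterization}\label{app:boundary}
\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
The zeros of $\vf$ in $\cX$ form $\Ecal$ by definition. If $\vx\in\cXbar$ has $x_i\in\{0,1\}$, then \eqref{eq:ft} and \eqref{eq:mext} give
\[
f_j(\vx)=\bar x_i\,\Pr(R_i\ne R_j)+x_i\,\Pr(R_i=R_j)-x_j .
\]
This vanishes for $j=i$. For $j\ne i$, the two probabilities are $h(\pi_i,\bar\pi_j)$ and $h(\pi_i,\pi_j)$. So $\vf(\vx)=\vec0$ if and only if $\vx\in\Ebd$.
\end{proof}

\section{Proof of the Convergence Criterion}\label{app:det}
\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $a_t:=\norm{\vf(\vx(t))}^2$. Since $\min_{\Kcal}U>0$, we have $\sum_t\eta_ta_t<\infty$. By Lemma~\ref{lem:score}, $\norm{\vf}^2$ is a quotient of polynomials whose denominator is bounded away from zero on $\Kcal$, so it is Lipschitz on $\Kcal$. Thus $|a_{t+1}-a_t|\le\Lambda\eta_t$ for some $\Lambda$ and all large $t$, and then
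\[
|a_{t+1}^2-a_t^2|\le2\Lambda\eta_ta_t+\Lambda^2\eta_t^2 .
\]
The right side is summable, so $a_t^2$ converges, and hence so does $a_t$. The limit is $0$, because $\sum_t\eta_t=\infty$ while $\sum_t\eta_ta_t<\infty$. By continuity and Lemma~\ref{lem:boundary}, every limit point of $\{\vx(t)\}$ lies in $\Ebar$. Since $\Kcal$ is compact, $d(\vx(t),\Ebar)\to0$.
\end{proof}

\section{Proof of Convergence without Resets}\label{app:plain}
Here we use Kolmogorov's theorem that a series of independent, centered random variables with summable variances converges almost surely \cite[Section~2.5]{durrett}. The inequality~\eqref{eq:pair} below is a pathwise analogue of the pairwise bounds on equilibria in the proof of \cite[Lemma~5]{vmt}. Absorbing the noise into a tail sum is a standard device~\cite{ky}.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Since $|m|<1$ on $\cX$ and $\eta_t\le1$, every $\vP(t)$ lies in $\cX$. Summing Lemma~\ref{lem:lyap} along the trajectory gives $\E[\sum_t\eta_tW(\vP(t))]\le1+C\sum_t\eta_t^2<\infty$. By Lemma~\ref{lem:det}, applied to the closure of the trajectory, it remains to show that almost surely all limit points lie in $\cXbar$.

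Fix $i\ne j$ and $\sigma\in\{\pm1\}$. Let
\[
z(\vx):=\big|(x_i-\tfrac12)+\sigma(x_j-\tfrac12)\big|,
\qquad
\rho:=\Pr(R_i=\sigma R_j)<1 .
\]
By~\eqref{eq:ft}, $z(\vx+\vft(\vr,\vx))\le\frac12|r_i+\sigma r_j|=\ind{r_i=\sigma r_j}$. Since $z$ is convex,
\begin{align}\label{eq:pair}
z(\vP(t+1))\le(1-\eta_t)\,z(\vP(t))+\eta_t(\rho+\zeta_t),
\qquad
\zeta_t:=\ind{R_i(t+1)=\sigma R_j(t+1)}-\rho .
\end{align}
The $\zeta_t$ are independent, centered, and bounded by $1$. Almost surely, therefore, the tails $e_t:=\sum_{k\ge t}\eta_k\zeta_k$ exist and tend to $0$. In terms of $w_t:=z(\vP(t))-\rho+e_t$, inequality~\eqref{eq:pair} reads $w_{t+1}\le(1-\eta_t)w_t+\eta_te_t$. For each $\varepsilon>0$ and all large $t$, it follows that
\[
w_{t+1}-\varepsilon\le(1-\eta_t)(w_t-\varepsilon).
\]
Since $\sum_t\eta_t=\infty$, we get $\limsup_tw_t\le\varepsilon$. Hence $\limsup_tz(\vP(t))\le\rho<1$.

Almost surely this holds for all of the finitely many triples $(i,j,\sigma)$. A point of $[0,1]^n\setminus\cXbar$ has two extreme coordinates, so it has $z=1$ for some triple. No such point can be a limit point of the trajectory.
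\end{proof}

\end{document}
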